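# Walks Decide Decoupling: An Exact Condition and Its Optimal Stability for Individual-Level Unbiased Learning to Rank

Claude

*Autonomous unpublished manuscript*

**Abstract**

Unbiased Learning to Rank (ULTR) factorizes clicks into relevance and observation. When both depend on document features, fitting the clicks does not guarantee a correct ranking. The Lipschitz and Bernoulli Decoupling theorems give sufficient conditions for recovering the relevance order, but they involve unobserved quantities and require a perfect fit. We replace them with one necessary and sufficient condition, based on walks that move between documents and switch positions. It uses only the features, click rates and hyperparameters, covers incomplete logs and inexact fits, and can be checked in polynomial time on a finite dataset. We then determine the cost of an inexact fit. Consider $n$ positions, $l$ features, an observation function of smoothness $s>1$, and relative click error $\varepsilon$. Under a regularity assumption, the decoupling margin decreases by at most a constant times $(\min\{n,\sqrt l\}\,\varepsilon)^{\min\{1-1/s,\,2/3\}}$. We prove that both the exponent and the factor $\sqrt l$ are optimal.

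## 1 Introduction

Click logs are a cheap source of supervision for ranking, but users click only on what they observe. Unbiased Learning to Rank (ULTR) therefore writes the click probability as a product of relevance and observation [8]. In *individual-level* ULTR, the observation depends on a document's features as well as its position. A function of the features can then be moved from one factor to the other, which changes the ranking without changing the clicks.

Chen et al. [3] named this the *coupling effect*. Their Lipschitz and Bernoulli Decoupling (LBD) model restricts the observation estimate through a Lipschitz constant $\beta$ and a Bernoulli parameter $t$. They proved that sufficiently separated documents are then ordered correctly, a property called *soft decoupling*.

This guarantee leaves three gaps. First, it is only sufficient, and it can miss every recoverable pair (§ 6). Second, the Lipschitz condition contains the unknown true observation as well as the learned one, so it cannot be tested on click data. Third, the clicks must be fitted perfectly. The effect of an inaccurate fit is posed as an open problem in [3].

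We close these gaps by comparing documents along *walks*. Each step uses the Lipschitz constraint at one position. Since all positions share one relevance function, consecutive steps may use different positions. These comparisons turn out to contain all the information that the model has about the order. With inexact clicks, every step also accumulates an error, and the best walks may have arbitrarily many steps. Controlling this accumulation is the main technical difficulty. Our contributions are as follows.

1. We give a necessary and sufficient condition for soft decoupling, and the exact range of $(\beta,t)$ for which the clicks can be fitted. Together they replace the four one-sided bounds of [3].
2. We prove that every inexact fit is close to an exact fit with the same hyperparameters. For a fixed number of positions, the bound is independent of the feature dimension.
3. We prove a matching lower bound. In particular, the exponent saturates at $2/3$, even for infinitely differentiable observation functions.

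## 2 Related Work

**Identifiability in ULTR.** The closest work is [3]. Oosterhuis [12] showed that perfectly fitted click models can give inconsistent relevance estimates. Chen et al. [4] proved that relevance is identifiable up to scale if and only if a graph on the bias factors is connected. Hager et al. [7] extended the sufficient direction to two-tower models with overlapping feature supports. These criteria need different documents to share bias factors. When the bias factor contains the whole feature vector, the graph of [4] separates all documents and certifies no pair.

**Two-Variable Inequalities.** Our exact condition comes from a reduction to monotone inequalities with two variables each. Composing such inequalities along walks, and the existence of extreme solutions, are classical [1, 13]; see [6] for a recent account. The reduction uses McShane's extension formula [11].

**Switching and Approximation.** Click error acts like a switching cost. For second-order control equations, Barles and Jakobsen [2] bound the effect of a switching cost $k$ by $O(k^{1/3})$, using Krylov's regularization [10]. We borrow the idea of smoothing nearby functions to compare their derivatives. A fixed smoothing scale gives at best the exponent $1/2$ here, so we vary the scale with the profile known from branching microstructures [9]. Our dimension-free argument draws on the cancellation of second-order terms in symmetric and randomized splitting [14, 5].

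## 3 Preliminaries

Let $\mathcal X\subseteq\mathbb R^l$ be a set of features with the Euclidean norm. Let $\mathcal D\subseteq\mathcal X\times[n]$ be the logged feature-position pairs, with every feature logged at least once. The **examination hypothesis** states that

$$c_p(x)=r(x)\,o_p(x),$$

where the click rate $c_p$, relevance $r$ and observation $o_p$ take values in $(0,1]$. We write $\alpha$ for a Lipschitz constant of all the $o_p$.

The analysis of [3] represents a Bernoulli observation model by its expected output, which ranges over $[t,1]$. We do the same, and let $\beta$ bound the Lipschitz constant of this output.

**Definition 1** (Fit)**.** *Fix $\beta\ge0$, $t\in[0,1]$ and $\varepsilon\ge0$, and put $c_p^\pm=e^{\pm\varepsilon}c_p$. An $\varepsilon$-fit consists of $\hat r:\mathcal X\to(0,1]$ and $\beta$-Lipschitz functions $\hat o_p:\mathcal X\to[t,1]$ such that*

$$c_p^-(x)\le\hat r(x)\,\hat o_p(x)\le c_p^+(x)\qquad\text{for all }(x,p)\in\mathcal D.$$

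*A $0$-fit is called exact.*

Taking $t=0$ gives the pure Lipschitz model. We do not require fits to be differentiable.

**Definition 2** (Decoupling Ratio)**.** *When an $\varepsilon$-fit exists, let*

$$\Lambda_\varepsilon(x_1,x_2)=\sup_{\varepsilon\text{-fits}}\frac{\hat r(x_2)}{\hat r(x_1)}.$$

*A pair with $r(x_1)\ge r(x_2)$ is softly decoupled if every $\varepsilon$-fit has $\hat r(x_1)\ge\hat r(x_2)$, that is, if $\Lambda_\varepsilon(x_1,x_2)\le1$.*

For comparison, Theorem 1 of [3] says that a differentiable exact fit on complete logs has $\hat r(x_1)\ge\hat r(x_2)$ if

$$\frac{r(x_1)}{r(x_2)}-1\ \ge\ \frac{o_p(x_2)}{\hat o_p(x_2)}\inf_\gamma\int_\gamma\frac{\beta o_p+\alpha\hat o_p}{o_p^2}\,\|dx\|,\tag{1}$$

where $\gamma$ ranges over curves joining the two features. (The printed statement evaluates the prefactor at $x_1$. We quote the version used in its proof.)

## 4 Our Results

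We give the exact condition in § 4.1 and its stability in § 4.2. The proofs are in Appendix A.

### 4.1 Exact Decoupling

**Definition 3** (Walk)**.** *A step from $x$ to $y$ is a triple $(x,p,y)$ with $(x,p),(y,p)\in\mathcal D$. Its transfer map is*

$$z\mapsto\frac{c_p^+(x)\,z+\beta\|x-y\|}{c_p^-(y)}.$$

*A walk $w:x\to y$ is a finite sequence of consecutive steps. Composing their maps in order gives*

$$T_w(z)=A_wz+\beta B_w,$$

*where $A_w>0$ and $B_w\ge0$ do not depend on $\beta$ or $t$. The empty walk $x\to x$ has $T_w(z)=z$.*

Transfer maps propagate bounds on $1/\hat r$. The initial bounds, with $p$ ranging over the positions logged for $x$, are

$$a(x)=\max\Big\{1,\max_p\frac{t}{c_p^+(x)}\Big\},\qquad b(x)=\min_p\frac1{c_p^-(x)}.$$

Propagating them along all walks gives

$$\underline u(x)=\sup_{y,\ w:x\to y}T_w^{-1}(a(y)),\qquad\overline u(x)=\inf_{y,\ w:y\to x}T_w(b(y)).$$

An infimum over the empty set is $+\infty$.

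**Theorem 1** (Exact Decoupling Condition)**.** *Suppose that an $\varepsilon$-fit exists. For all $x_1,x_2\in\mathcal X$,*

$$\Lambda_\varepsilon(x_1,x_2)=\min\left\{\frac{\overline u(x_1)}{\underline u(x_2)},\ \inf_{w:x_2\to x_1}\Big(A_w+\frac{\beta B_w}{\underline u(x_2)}\Big)\right\}.\tag{2}$$

*Hence a pair with $r(x_1)\ge r(x_2)$ is softly decoupled if and only if the right side is at most $1$. For each $x_2$, a single fit attains the supremum for all $x_1$.*

**Remark 1.** *Let $\varepsilon=0$. The Bernoulli Decoupling theorem of [3] follows from bounding the first term of (2) by $b(x_1)/a(x_2)$. A single step in the second term gives the sufficient condition*

$$c_p(x_1)-c_p(x_2)\ \ge\ \frac{\beta\|x_1-x_2\|}{a(x_2)}.$$

*Since $a$ is nondecreasing in $t$, the Bernoulli constraint can reduce the gap that the Lipschitz constraint needs. The separate conditions of [3] do not capture this interaction.*

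**Remark 2.** *If $\alpha=\beta=\varepsilon=0$, every walk $x_2\to x_1$ has $A_w=r(x_2)/r(x_1)$. Applying (2) in both directions identifies the relevance ratio of any two documents joined by a walk. This recovers the sufficiency of the connectivity condition in [4].*

The same walks determine which hyperparameters are usable.

**Theorem 2** (Exact Range of $\beta$ and $t$)**.** *An $\varepsilon$-fit exists if and only if*

$$a(y)\le A_w\,b(x)+\beta B_w\qquad\text{for all }x,y\text{ and all walks }w:x\to y.\tag{3}$$

For $\varepsilon=0$, the empty walks alone give the upper bound on $t$ in [3].

**Remark 3.** *These theorems also describe the limit of any method based on click rates. Suppose we know only that the true $o_p$ are $\alpha$-Lipschitz and at least $t$, and evaluate $\Lambda_0$ at $\beta=\alpha$. If $r(x_1)>r(x_2)$ but $\Lambda_0(x_1,x_2)>1$, the extremal fit is another admissible truth with the same click rates and the opposite order. No method can be correct on both. Conversely, (3) determines a least feasible constant $\beta^*\le\alpha$. Every exact fit for $\beta^*$ is also one for $\alpha$. Choosing $\beta^*$ therefore decouples every pair whose order is determined, without knowledge of $\alpha$.*

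### 4.2 Stable Decoupling

Theorem 1 holds for every $\varepsilon$, but it does not say how far $\Lambda_\varepsilon$ is from $\Lambda_0$. The slope of a walk with $m$ steps is inflated by $e^{2m\varepsilon}$, and $m$ is unbounded. We answer this question on the feature space used in [3].

**Assumption 1** ($s$-Regular Observation)**.** *We have $\mathcal X=\mathbb R^l$ and $\mathcal D=\mathcal X\times[n]$. There are $\kappa,H>0$ and $s=j+\iota>1$, with $j$ an integer and $0<\iota\le1$, such that:*

1. *$r\ge\kappa$ and $\max\{t,\kappa\}\le o_p\le1-\kappa$;*
2. *each $o_p$ is $\alpha$-Lipschitz, with $\alpha<\beta$;*
3. *in operator norm, the derivatives of $o_p$ of orders $1,\dots,j$ are bounded by $H$, and the $j$-th derivative is $\iota$-Hölder with constant $H$.*

No continuity is required of the true or learned relevance. Define

$$\theta=\min\Big\{1-\frac1s,\ \frac23\Big\},\qquad\eta=\min\{n,\sqrt l\}\,\varepsilon.$$

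**Theorem 3** (Stable Decoupling)**.** *Under Assumption 1, there is a constant $C=C(\alpha,\beta,\kappa,H,s)$ with the following property. If $\eta\le1$, then for every $\varepsilon$-fit $(\hat r,\hat o)$ there is an exact fit $(\tilde r,\tilde o)$, with the same $\beta$ and $t$, such that*

$$\sup_x|\log\hat r(x)-\log\tilde r(x)|\le C\eta^\theta.$$

*Consequently, $\Lambda_0\le\Lambda_\varepsilon\le e^{2C\eta^\theta}\Lambda_0$ for all pairs.*

A margin $-\log\Lambda_0\ge2C\eta^\theta$ therefore protects a pair against every $\varepsilon$-fit. A margin of this order is also necessary in the worst case.

**Theorem 4** (Lower Bound of the Margin)**.** *Fix $s>1$, $\alpha=1/12$, $\beta=1/8$, $\kappa=1/4$ and $t\in[0,1/4]$. There is $H=H(s)$ such that, for every $l$ and $n=l+1$, there are observation functions and features $x_1,x_2$ with the following property. For all sufficiently small $\varepsilon>0$, there is a relevance function for which Assumption 1 holds and*

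$$\Lambda_0(x_1,x_2)\le\exp(-\eta^\theta/32),\qquad\text{but}\qquad\Lambda_\varepsilon(x_1,x_2)>1.$$

**Remark 4.** *Here $\eta=\sqrt l\,\varepsilon$, so neither the exponent nor the factor $\sqrt l$ in Theorem 3 can be improved. Adding unused coordinates to the case $l=1$ shows that the exponent is optimal in every dimension with only two positions. For $s\ge3$, the observation functions in the construction are infinitely differentiable. Letting $s$ approach $1$ shows that Lipschitz continuity and differentiability alone, as assumed in [3], guarantee no positive power of $\varepsilon$.*

## 5 Model Implementation

On a dataset with $N$ documents, there is no need to enumerate walks. By Lemma 1 in the appendix, the possible functions $u=1/\hat r$ are the solutions of

$$a\le u\le b,\qquad c_p^-(y)u(y)-c_p^+(x)u(x)\le\beta\|x-y\|\quad\text{for every step }(x,p,y).\tag{4}$$

**Computing the Ratio** The function $\underline u$ is the least solution, so it is found by minimizing $\sum_xu(x)$. For each $x_2$, we then fix $u(x_2)=\underline u(x_2)$ and maximize the same sum. The proof of Theorem 1 shows that the maximizer $u^*$ satisfies $\Lambda_\varepsilon(x_1,x_2)=u^*(x_1)/u^*(x_2)$ for all $x_1$. Thus $N+1$ linear programs, each with $N$ variables and $O(nN^2)$ constraints, decide all pairs.

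**Estimated Click Rates** The proofs of Theorems 1 and 2 use only $0<c_p^-\le c_p^+$, so these numbers may be confidence limits. If the limits contain the true rates and the true observation obeys the constraints $(\beta,t)$, then a ratio of at most $1$ certifies $r(x_1)\ge r(x_2)$.

## 6 Case Study

The following example separates Theorem 1 from the earlier guarantees. Let $\mathcal X=[-1,1]$, with both positions logged everywhere, and take

$$o_1(x)=\frac12+\frac x4,\qquad o_2(x)=\frac12-\frac x4,\qquad r(x)=1-\frac{x^2}{20},\qquad\alpha=\beta=\frac14,\qquad t\le\frac14.$$

**Every Pair Is Decoupled** For an exact fit, put $\sigma=r/\hat r$, so that $\hat o_p=\sigma o_p$. Given $x\ne y$, choose the position with $o_p(y)=o_p(x)+|x-y|/4$. The corresponding step gives

$$\sigma(y)-1\le\frac{o_p(x)}{o_p(y)}\,(\sigma(x)-1),$$

with a coefficient in $(0,1)$. Walking from $x$ to $y$ and back shows that $\sigma(x)\le1$. Walking from $x$ to $0$, where $\sigma(0)\ge r(0)=1$, shows that $\sigma(x)\ge1$. Hence $\hat r=r$, and (2) certifies every pair.

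**The Earlier Conditions Certify No Pair** Since $\hat o=o$, the right side of (1) is at least $|x_1-x_2|/2$, whereas the left side is at most $|x_1-x_2|/9$. The Bernoulli condition of [3] requires $t$ to be at least the ratio of the smaller relevance to the larger, which is at least $0.95$. Both conditions fail for all distinct features.

## 7 Conclusion

We characterized soft decoupling exactly under Lipschitz and Bernoulli constraints. The condition is computable from click rates, and it supplies a wrongly ordered fit whenever it fails. We also found the optimal exponent at which the guarantee deteriorates with click error, which answers the first open problem of [3] for uniform relative error.

**Limitations.** (1) Necessity in Theorem 1 refers to all Lipschitz fits. For a restricted architecture, the condition remains sufficient. (2) Theorem 3 assumes complete logs on $\mathbb R^l$ and $\beta>\alpha$. (3) When $l$ is much larger than $n$, our bounds place the optimal factor multiplying $\varepsilon$ between the orders $\sqrt n$ and $\min\{n,\sqrt l\}$. We do not close this gap.

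# Appendix

## A Proofs of the Theorems

### A.1 Proof of Theorem 1

**Lemma 1.** *A function $u$ equals $1/\hat r$ for some $\varepsilon$-fit if and only if it solves (4).*

*Proof.* A fit satisfies $c_p^-u\le\hat o_p\le c_p^+u$ on $\mathcal D$. Together with $\hat r\le1$ and $t\le\hat o_p\le1$, this gives $a\le u\le b$. For a step $(x,p,y)$, it gives

$$c_p^-(y)u(y)\le\hat o_p(y)\le\hat o_p(x)+\beta\|x-y\|\le c_p^+(x)u(x)+\beta\|x-y\|.$$

Conversely, given a solution $u$, set $\hat r=1/u$ and

$$\hat o_p(y)=\min\Big\{1,\ \inf_{x:(x,p)\in\mathcal D}\big(c_p^+(x)u(x)+\beta\|x-y\|\big)\Big\}.$$

This function is $\beta$-Lipschitz. Since $u\ge a$, we have $\hat o_p\ge t$ and $\hat r\le1$. At a logged pair $(y,p)$, choosing $x=y$ gives $\hat o_p(y)\le c_p^+(y)u(y)$. The step inequalities and $u\le b$ give $\hat o_p(y)\ge c_p^-(y)u(y)$. ∎

Call a function $u$, possibly taking the value $+\infty$, *closed* if $u(y)\le T_w(u(x))$ for every step $w:x\to y$. Transfer maps are increasing, so the inequality then holds for every walk, and the minimum of two closed functions is closed. The solutions of (4) are exactly the closed functions between $a$ and $b$. In particular, every solution satisfies

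$$\underline u\le u\le\overline u.\tag{5}$$

Prepending a step $w:x\to y$ to the walks defining $\underline u(y)$ gives $\underline u(x)\ge T_w^{-1}(\underline u(y))$. Hence $\underline u$ is closed. Appending a step shows in the same way that $\overline u$ is closed. Empty walks give $\underline u\ge a$ and $\overline u\le b$. If a solution exists, (5) therefore shows that $\underline u$ and $\overline u$ are solutions.

**Upper bound.** For any solution $u$, (5) gives $u(x_1)/u(x_2)\le\overline u(x_1)/\underline u(x_2)$. For any walk $w:x_2\to x_1$, we also have

$$\frac{u(x_1)}{u(x_2)}\le A_w+\frac{\beta B_w}{u(x_2)}\le A_w+\frac{\beta B_w}{\underline u(x_2)}.$$

Since $\hat r(x_2)/\hat r(x_1)=u(x_1)/u(x_2)$, this proves "$\le$" in (2).

**Attainment.** Define

$$u^*(y)=\min\Big\{\overline u(y),\ \inf_{w:x_2\to y}T_w(\underline u(x_2))\Big\}.$$

Both terms are closed functions of $y$. Both are at least $\underline u(y)$, because $\underline u$ is a solution. Thus $u^*$ is closed and $a\le\underline u\le u^*\le b$, so it comes from a fit by Lemma 1. The empty walk gives $u^*(x_2)=\underline u(x_2)$. Hence $u^*(x_1)/u^*(x_2)$ equals the right side of (2) for every $x_1$. By the upper bound, $u^*$ is the greatest solution with this value at $x_2$. ∎

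### A.2 Proof of Theorem 2

Condition (3) says precisely that $\underline u\le b$. If a fit exists, this follows from Lemma 1 and (5). Conversely, $\underline u$ is always closed and at least $a$. If it is also at most $b$, it solves (4), and Lemma 1 provides a fit. ∎

### A.3 Proof of Theorem 3

We may assume $\varepsilon>0$. Throughout this proof, $C$ and the constants in $O(\cdot)$ depend only on $(\alpha,\beta,\kappa,H,s)$. Put

$$\mu=\min\{s,3\}-1\in(0,2],\qquad h_0=\eta^{1/(1+\mu)}\le1,\qquad\delta=h_0^\mu=\eta/h_0=\eta^\theta.$$

Let $q_p=1/o_p\in[1,1/\kappa]$. By the chain rule, $\nabla q_p$ and $\nabla\log o_p$ are bounded. They are $\mu$-Hölder if $\mu\le1$, and they have bounded, $(\mu-1)$-Hölder derivatives if $\mu>1$. All these bounds are at most $C$.

Given the $\varepsilon$-fit, define $\sigma=r/\hat r$, $\sigma_p=q_p\hat o_p$ and $f=\sigma_1$. Each $\sigma_p$ is $C$-Lipschitz and lies in $[0,1/\kappa]$. Since $e^{-\varepsilon}\le\sigma_p/\sigma\le e^\varepsilon$ and $\varepsilon\le\delta\le1$,

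$$|f-\sigma|+|f-\sigma_p|\le C\varepsilon.\tag{6}$$

For $\beta'\ge0$, let $P_w^{\beta'}$ be the composition along $w$ of the step maps

$$z\mapsto\frac{o_p(x)z+\beta'\|x-y\|}{o_p(y)}.$$

Parametrize the polygon traced by $w$ by arc length as $\gamma:[0,L]\to\mathbb R^l$, and let $p=p(\tau)$ be the position in use at time $\tau$. Then $P_w^{\beta'}$ maps $z(0)$ to $z(L)$ for the equation

$$z'=\beta'q_p(\gamma)-z\,\nabla\log o_p(\gamma)\cdot\gamma'.$$

Consequently,

$$P_w^{\beta'}(z)=J(0)z+\beta'\int_0^LJ\,q_p(\gamma)\,d\tau,\qquad J(\tau)=\exp\Big(-\int_\tau^L\nabla\log o_p(\gamma)\cdot\gamma'\Big).\tag{7}$$

Here $J(L)=1$ and $|(\log J)'|\le\alpha/\kappa$. Subdividing a straight step does not change $P_w^{\beta'}$.

We will find a constant $C_1$ such that every walk $w:x\to y$ satisfies

$$f(y)\le P_w^{\beta+C_1\delta}\big(f(x)+C_1\delta\big)+C_1\delta.\tag{8}$$

Steps 1 and 2 prove (8) for the two possible values of $\eta$. Step 3 constructs the exact fit.

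**Step 1: the case $\eta=n\varepsilon$.** We first show that a short walk can be replaced by one with few steps.

**Lemma 2.** *Let $w:x\to y$ have length $L\le1$, and let $z\in[0,1/\kappa]$. There is a walk $w':x\to y$, with at most $n$ steps and length at most $L$, such that*

$$P_{w'}^\beta(z)\le P_w^\beta(z)+CL^{1+\mu}.$$

*Proof.* Consider any polygon from $x$, parametrized on $[0,L]$ with speed at most one. The state $Y(\tau)=(\gamma(\tau),z(\tau))$ obeys $Y'=M_p(Y)U$, where the control is $U=(\gamma',\|\gamma'\|)$ and

$$M_p(x,z)(v,v_0)=\big(v,\ \beta q_p(x)v_0-z\nabla\log o_p(x)\cdot v\big).$$

Starting from $Y_0=(x,z)$, we have $|z(\tau)|\le C$ and $\|Y(\tau)-Y_0\|\le CL$. If $\mu\le1$, then $M_p(Y(\tau))=M_p(Y_0)+O(L^\mu)$. If $\mu>1$, Taylor's formula gives

$$M_p(Y(\tau))=M_p(Y_0)+DM_p(Y_0)\Big[\int_0^\tau M_{p(\tau')}(Y_0)U(\tau')\,d\tau'\Big]+O(L^\mu).$$

In both cases, integration yields

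$$z(L)=z+\int_0^LK_{p(\tau)}U(\tau)\,d\tau+\iint_{0<\tau'<\tau<L}Q_{p(\tau')p(\tau)}\big(U(\tau'),U(\tau)\big)\,d\tau'd\tau+O(L^{1+\mu}).\tag{9}$$

Here $K_p$ is the last row of $M_p(Y_0)$. The $Q_{p'p}$ are bilinear forms of norm at most $C$, determined by $Y_0$, and are zero when $\mu\le1$.

Apply (9) to $w$ at unit speed. Let $I_p$ be the set of times spent at position $p$, ignoring positions with $|I_p|=0$. Let $\bar v_p$ be the mean of $\gamma'$ on $I_p$, and put

$$\bar U_p=(\bar v_p,\|\bar v_p\|),\qquad\Delta=\sum_p|I_p|\,(1-\|\bar v_p\|).$$

Replace $U(\tau)$ by $\bar U_{p(\tau)}$ in the two integrals of (9). The single integral decreases by at least $\beta\Delta$, because $q_p\ge1$. Moreover,

$$\int_0^L\|U(\tau)-\bar U_{p(\tau)}\|^2d\tau=\sum_p|I_p|\big(1-\|\bar v_p\|^2+(1-\|\bar v_p\|)^2\big)=2\Delta.$$

By the Cauchy–Schwarz inequality, the double integral changes by at most $CL\sqrt{L\Delta}\le\beta\Delta+CL^3$. The replacement therefore increases the sum of the two integrals by at most $CL^3$.

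Now draw independent times $\tau_p$, uniformly from $I_p$. Form $w'$ by taking the positions in increasing order of $\tau_p$, and applying the control $\bar U_p$ for time $|I_p|$. This walk ends at $y$, has at most $n$ steps, and has length at most $L$. Its single integral equals the one after the replacement. Its double integral is

$$\frac12\sum_p|I_p|^2Q_{pp}(\bar U_p,\bar U_p)+\sum_{p'\ne p}\mathbf 1\{\tau_{p'}<\tau_p\}\,|I_{p'}||I_p|\,Q_{p'p}(\bar U_{p'},\bar U_p).$$

The expectation of this expression is exactly the double integral after the replacement. Some ordering is no larger than the expectation. Applying (9) to that ordering and using $L^3\le L^{1+\mu}$ proves the lemma. ∎

By (6), $o_pf=\hat o_p+O(\varepsilon)$. Hence each step $x'\to y'$ satisfies $f(y')\le P^\beta(f(x'))+C\varepsilon$. The slope of the map along any part of $w'$ is at most $e^{\alpha/\kappa}$, so $f(y)\le P_{w'}^\beta(f(x))+Cn\varepsilon$. Since $n\varepsilon=h_0^{1+\mu}=h_0\delta$, Lemma 2 gives

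$$f(y)\le P_w^\beta(f(x))+Ch_0\delta\qquad\text{whenever }L\le h_0.$$

If $L=h_0$, the integral in (7) is at least $e^{-\alpha/\kappa}h_0$. The error can then be absorbed into the Lipschitz constant, giving $f(y)\le P_w^{\beta+C\delta}(f(x))$.

Cut an arbitrary walk into pieces of length $h_0$ and a final shorter piece. Composing the inequalities for these pieces proves (8).

**Step 2: the case $\eta=\sqrt l\,\varepsilon$.** Let $Z\sim\mathcal N(0,I/l)$, so that $\mathbb E\|Z\|^2=1$ and $\mathbb E\|Z\|^4\le3$. Define

$$S_p(x,h)=\mathbb E\,\sigma_p(x+hZ),\qquad S=S_1.$$

**Lemma 3.** *Let $\|v\|=1$, $|k|\le1$ and $0<h\le1$, and write $\partial=v\cdot\nabla_x+k\,\partial_h$. Then*

$$\partial(o_pS)\le\beta+C\big(h^\mu+k^2+\eta/h\big).$$

*Proof.* Write $q=q_p$, $\xi=x+hZ$, $W=v+kZ$, $\nu=\min\{\mu,1\}$ and $E=h^\mu+k^2$. Both $h^{1+\nu}$ and $|k|h^\nu$ are at most $E$. Taylor's formula and $\mathbb EZ=0$ give

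$$\mathbb Eq(\xi)=q(x)+O(h^\mu),\qquad\mathbb Eq(\xi)^2=q(x)^2+O(h^\mu),\qquad\mathbb E\nabla q(\xi)=\nabla q(x)+O(h^\mu).$$

The variable $V=\nabla q(\xi)\cdot W-\nabla q(x)\cdot v$ has $L^2$ norm $O(h^\nu+|k|)$, and

$$\mathbb EV=\big(\mathbb E\nabla q(\xi)-\nabla q(x)\big)\cdot v+k\,\mathbb E\big[(\nabla q(\xi)-\nabla q(x))\cdot Z\big]=O(E).$$

Both $\hat o_p(\xi)-\hat o_p(x)$ and $q(\xi)-q(x)$ have $L^2$ norm $O(h)$. Splitting off the constant $\hat o_p(x)$ and applying the Cauchy–Schwarz inequality, we obtain

$$\mathbb E[\hat o_p(\xi)V]=O(E),\qquad\mathbb E\big[\hat o_p(\xi)(q(\xi)-q(x))\big]=O(E).$$

With $\bar o=\mathbb E\hat o_p(\xi)$, the second estimate reads $S_p=q(x)\bar o+O(E)$.

Lipschitz functions are differentiable almost everywhere, and $\xi$ has a density, so we may differentiate under the expectation. Since $\mathbb E\|W\|^2=1+k^2$,

$$\begin{aligned}\partial S_p&=\mathbb E[q(\xi)\nabla\hat o_p(\xi)\cdot W]+\mathbb E[\hat o_p(\xi)\nabla q(\xi)\cdot W]\\&\le\beta\sqrt{\mathbb Eq(\xi)^2}\,\sqrt{1+k^2}+\bar o\,\nabla q(x)\cdot v+CE\\&\le\beta q(x)+\bar o\,\nabla q(x)\cdot v+CE.\end{aligned}$$

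The product rule and the identity $o_p\nabla q+q\nabla o_p=0$ now give $\partial(o_pS_p)\le\beta+CE$.

To replace $S_p$ by $S$, we differentiate the Gaussian density instead:

$$\partial(S-S_p)=\frac1h\,\mathbb E\Big[(f-\sigma_p)(\xi)\,\big(l\,v\cdot Z+k(l\|Z\|^2-l)\big)\Big].$$

The variables $l\,v\cdot Z$ and $l\|Z\|^2-l$ have second moments $l$ and $2l$. By (6), $|\partial(S-S_p)|\le C\eta/h$ and $|S-S_p|\le C\varepsilon\le C\eta/h$. The lemma follows. ∎

Along a walk of length $L$, choose the smoothing scale

$$h(\tau)=h_0\,m(\tau)^{2/3},\qquad m(\tau)=\max\big\{h_0^3,\ \min\{\tau,L-\tau,1\}\big\}.$$

Outside finitely many points, $|h'|\le h_0m^{-1/3}\le1$. Since $h_0^2\le\delta$, we get $h^\mu+(h')^2+\eta/h\le3\delta m^{-2/3}$. By Lemma 3, the function $F(\tau)=S(\gamma(\tau),h(\tau))$ satisfies

$$F'\le\big(\beta+C\delta m^{-2/3}\big)q_p(\gamma)-F\,\nabla\log o_p(\gamma)\cdot\gamma'.$$

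Multiplying by $J$ and integrating gives

$$F(L)\le J(0)F(0)+\int_0^LJ\,q_p(\gamma)\big(\beta+C\delta m^{-2/3}\big)\,d\tau.$$

We have

$$m^{-2/3}\le1+\tau^{-2/3}\mathbf 1\{\tau<1\}+(L-\tau)^{-2/3}\mathbf 1\{L-\tau<1\}.$$

Each singular term has integral at most $3$. On the support of the first, $J\le CJ(0)$, and on that of the second, $J\le C$. By (7), it follows that

$$F(L)\le P_w^{\beta+C\delta}\big(F(0)+C\delta\big)+C\delta.$$

At both endpoints, $h=h_0^3\le\delta$. Since $f$ is $C$-Lipschitz, $|F(0)-f(x)|$ and $|F(L)-f(y)|$ are at most $C\delta$. This proves (8).

**Step 3: the exact fit.** Define

$$g(y)=\inf_{x,\ w:x\to y}P_w^{\beta+C_1\delta}\big(f(x)+C_1\delta\big).$$

The empty walk and (8) give $|g-f|\le C_1\delta$. Appending a step shows that each $o_pg$ is $(\beta+C_1\delta)$-Lipschitz. Consider the following convex constraints on a function $\tilde\sigma$:

$$\tilde\sigma\ge r,\qquad t\le o_p\tilde\sigma\le1,\qquad\operatorname{Lip}(o_p\tilde\sigma)\le\beta.\tag{10}$$

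By (6), $\sigma\ge r$ and $t\le\hat o_p\le1$, the function $g$ violates each constraint by at most $C_2\delta$, for a constant $C_2$.

Put $\zeta=\min\{\kappa,(\beta-\alpha)/(2\beta)\}$ and $\zeta_0=\zeta\min\{\zeta,\beta\}$. The constant function $1+\zeta$ satisfies each constraint with slack at least $\zeta_0$, because

$$1+\zeta\ge r+\zeta,\qquad t+\zeta^2\le(1+\zeta)o_p\le1-\zeta^2,\qquad(1+\zeta)\alpha\le\beta-\zeta\beta.$$

Therefore the convex combination

$$\tilde\sigma=\frac{\zeta_0\,g+C_2\delta\,(1+\zeta)}{\zeta_0+C_2\delta}$$

satisfies (10), and $|\tilde\sigma-\sigma|\le C\delta$. The functions $\tilde r=r/\tilde\sigma$ and $\tilde o_p=o_p\tilde\sigma$ form an exact fit. Since $\sigma,\tilde\sigma\ge r\ge\kappa$,

$$|\log\hat r-\log\tilde r|=|\log\sigma-\log\tilde\sigma|\le C\delta.$$

Applying this at $x_1$ and $x_2$ gives $\Lambda_\varepsilon\le e^{2C\delta}\Lambda_0$. Every exact fit is an $\varepsilon$-fit, so $\Lambda_0\le\Lambda_\varepsilon$. ∎

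### A.4 Proof of Theorem 4

**The observation functions.** Let $\mu=\min\{s,3\}-1$, so that $\theta=\mu/(1+\mu)$. Let $v_1,\dots,v_n\in\mathbb R^l$ be the unit vertices of a regular simplex. They satisfy

$$v_p\cdot v_{p'}=-\frac1l\ \ (p\ne p'),\qquad\sum_pv_p=0,\qquad\sum_p(v_p\cdot x)^2=\frac nl\|x\|^2\le2\|x\|^2.$$

Choose a nonincreasing function $\chi:[0,\infty)\to[0,1]$, smooth on $(0,\infty)$, such that

$$\chi(\rho)=1-\rho^\mu\ \text{ on }[0,\rho_0],\qquad\chi=0\ \text{ on }[1,\infty),\qquad\rho|\chi'(\rho)|\le\tfrac12.$$

This is possible for a sufficiently small $\rho_0=\rho_0(s)$ with $\rho_0^\mu\le1/4$, because $\int_0^1d\rho/\rho$ diverges. Set

$$\varphi_p(x)=(v_p\cdot x)\,\chi(\|x\|),\qquad o_p=\frac12+\frac{\varphi_p}{12}.$$

The Jacobian of $x\mapsto\chi(\|x\|)x$ is symmetric. Its eigenvalues are among $\chi$ and $\chi+\rho\chi'$ at $\rho=\|x\|$, and so lie in $[-1/2,\chi]$. Hence

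$$\|\nabla\varphi_p(x)\|\le1-\min\{\|x\|,\rho_0\}^\mu,\qquad\nabla\varphi_p(0)=v_p.\tag{11}$$

Thus $o_p$ is $1/12$-Lipschitz and takes values in $[5/12,7/12]$.

Near the origin, $\varphi_p=v_p\cdot x-(v_p\cdot x)\|x\|^\mu$. For $s<3$, the second term is homogeneous of degree $s$ and smooth away from the origin, so it has the required Hölder regularity. For $s\ge3$, it is a polynomial. Each derivative bound in Assumption 1 involves only $v_p$, two points and at most $j$ directions. By rotational invariance, it can be checked in dimension at most $j+3$. Therefore $H$ depends only on $s$.

**An inexact fit.** Fix $l$ and $s$, and let $\varepsilon\to0$. Put

$$R=(\sqrt l\,\varepsilon/4)^{1/(1+\mu)},\qquad\lambda=R^\mu/2\ \ge\ \eta^\theta/8,\qquad h=2R/\sqrt l.$$

Let $g:\mathbb R\to\mathbb R$ satisfy $g(0)=0$ and $g'(y)=2\lambda\max\{0,1-y^2/h^2\}$. Then $|g|\le2\lambda h=\varepsilon/2$. Define

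$$\psi(x)=\sum_{p'}g(v_{p'}\cdot x),\qquad\psi_p(x)=\psi(x)-g(v_p\cdot x).$$

The simplex identities give

$$v_p\cdot\nabla\psi_p(x)=-\frac1l\sum_{p'\ne p}g'(v_{p'}\cdot x)\le\min\Big\{0,\ -2\lambda\Big(1-\frac{\|x\|^2}{2R^2}\Big)\Big\}.\tag{12}$$

Let $\Phi$ be the radial function that equals $\frac32(1+\lambda)$ for $\|x\|\le3$, equals $\frac12$ at $\|x\|=8$, equals $1$ for $\|x\|\ge10$, and is linear in $\|x\|$ on $[3,8]$ and $[8,10]$. It is $1/4$-Lipschitz when $\lambda\le1/6$. With $\omega(x)=\min\{1,\max\{0,2-\|x\|\}\}$, set

$$\sigma=\Phi+\omega\psi,\qquad\hat o_p=(\Phi+\omega\psi_p)\,o_p.$$

For small $\varepsilon$, we have $\sigma\ge1/2$ everywhere, $\sigma\ge1$ on the support of $\omega$, and $\hat o_p\in[1/4,1]$.

Take $x_1=0$, $x_2=8v_1$ and $x_0=9v_1$. Choose any $r$ with $1/4\le r\le\min\{1,\sigma\}$ and

$$r(x_1)=\tfrac34(1+\lambda/2),\qquad r(x_2)=\tfrac14,\qquad r(x_0)=\tfrac34.$$

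These values are admissible, since $\sigma(x_1)=\frac32(1+\lambda)$, $\sigma(x_2)=\frac12$ and $\sigma(x_0)=\frac34$. Put $\hat r=r/\sigma\le1$. Then

$$\Big|\frac{\hat r\hat o_p}{c_p}-1\Big|=\frac{\omega\,|g(v_p\cdot x)|}{\sigma}\le\frac\varepsilon2,$$

so the click constraint of Definition 1 holds for $\varepsilon\le1$.

It remains to show that the Lipschitz function $\hat o_p$ has $\|\nabla\hat o_p\|\le1/8$ almost everywhere. For $\|x\|>2$, this follows from $\hat o_p=\Phi/2$. For $\|x\|<2$,

$$\nabla\hat o_p=\tfrac18(1+\lambda)\nabla\varphi_p+G,\qquad G=\omega o_p\nabla\psi_p+\psi_p\nabla(\omega o_p).$$

Since $\|\nabla\psi_p\|\le2l\lambda$ and $|\psi_p|\le4\sqrt l\,\lambda R$, we have $\|G\|\le2l\lambda$ for small $\varepsilon$. If $\min\{\|x\|,\rho_0\}^\mu\ge17l\lambda$, then (11) gives

$$\|\nabla\hat o_p\|\le\tfrac18(1+\lambda-17l\lambda)+2l\lambda\le\tfrac18.$$

For small $\varepsilon$, the remaining points form the ball $\|x\|^\mu<17l\lambda$, which shrinks to the origin. Uniformly on this ball, $\nabla\varphi_p\to v_p$ and $(G-\frac12\nabla\psi_p)/\lambda\to0$. Apply the inequality

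$$\|X+G\|\le\|X\|+\frac{X\cdot G}{\|X\|}+\frac{\|G\|^2}{2\|X\|}$$

with $X=\frac18(1+\lambda)\nabla\varphi_p$. Together with (11), it gives

$$\|\nabla\hat o_p\|\le\frac18+\frac{\lambda-\|x\|^\mu}{8}+\frac12\,v_p\cdot\nabla\psi_p+\lambda\,e(\lambda),$$

where $e(\lambda)\to0$. If $\|x\|\le R$, then (12) bounds the two middle terms by $\lambda/8-\lambda/2$. If $\|x\|>R$, then $\|x\|^\mu>2\lambda$, and (12) bounds them by $-\lambda/8$. In both cases, $\|\nabla\hat o_p\|\le1/8$ for small $\varepsilon$.

Thus $(\hat r,\hat o)$ is an $\varepsilon$-fit, and

$$\Lambda_\varepsilon(x_1,x_2)\ge\frac{r(x_2)}{r(x_1)}\cdot\frac{\sigma(x_1)}{\sigma(x_2)}=\frac{1+\lambda}{1+\lambda/2}>1.$$

**All exact fits.** The truth is an exact fit, so $\Lambda_0$ is defined. Let $(\tilde r,\tilde o)$ be any exact fit, and put $\tilde\sigma=r/\tilde r=\tilde o_p/o_p$, which is Lipschitz. Wherever it is differentiable,

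$$\|\tilde\sigma\nabla o_p+o_p\nabla\tilde\sigma\|\le\tfrac18.$$

Take the inner product with $v_p/o_p$ and sum over $p$. The terms containing $\nabla\tilde\sigma$ cancel because $\sum_pv_p=0$, leaving

$$\tilde\sigma\sum_p\frac{v_p\cdot\nabla o_p}{o_p}\le\frac18\sum_p\frac1{o_p}.$$

Letting $x\to0$ through points of differentiability gives $\tilde\sigma(x_1)\le3/2$.

Next, $\tilde\sigma(x_0)\ge r(x_0)=3/4$. The points $x_0$ and $x_2$ are at distance one, and $o_p=1/2$ at both. The Lipschitz constraint therefore gives $\tilde\sigma(x_2)\ge3/4-1/4=1/2$. Combining the two bounds,

$$\Lambda_0(x_1,x_2)\le\frac{3\,r(x_2)}{r(x_1)}=\frac1{1+\lambda/2}\le e^{-\lambda/4}\le\exp(-\eta^\theta/32).\qquad∎$$
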